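\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\pred}{\mathrm{pred}}
\newcommand{\act}{\mathrm{act}}

\title{A Short Convergence Proof for a Trust-Region Framework\\ for Policy Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short and self-contained proof of the theorem of Zhao, Li and Wen that their trust region method attains the optimal total expected reward in the limit on a finite Markov decision process. A solution of the subproblem lowers the value of no state. From this we deduce that the ratio of the actual to the predicted increase is at least $p_0/(p_0+\gamma\delta)$, where $\delta$ is the radius, $\gamma$ is the discount factor and $p_0$ is the smallest initial probability. The bound is sharp and does not involve the current policy. Hence the radius stays away from zero, and convergence follows directly, with a linear rate. A separate short argument proves the companion theorem for Gaussian policies and shows that its two smoothness hypotheses can be dropped.
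\end{abstract}

\noindent\textbf{Key words.} Reinforcement learning; trust region method; policy improvement; global convergence

\section{Introduction}\label{sec:intro}
Reinforcement learning seeks a policy whose trajectories collect the largest expected discounted reward. A change of policy alters both the actions that are taken and the states that are visited, and the second effect makes the objective nonconcave. Conservative policy iteration \cite{KL} and trust region policy optimization (TRPO) \cite{TRPO} therefore freeze the state distribution and improve the resulting surrogate function near the current policy.

Zhao, Li and Wen \cite{ZLW} combine this surrogate with the classical ratio test \cite{CGT}, which accepts or rejects each trial point and adjusts the radius. Their main theorem \cite[Theorem 3.5]{ZLW} concerns unparameterized policies under a total variation (TV) constraint. It states that the maximal policy advantage has limit inferior zero and that the total expected reward tends to its optimal value. Their second theorem \cite[Theorem 3.8]{ZLW} gives stationarity in the mean for Gaussian policies under a Kullback--Leibler (KL) constraint.

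The original proof of the main theorem is the only one we know. It takes the quadratic bound on the model error from \cite[Theorem 1]{TRPO} and divides it by a lower bound on the predicted increase. The resulting estimate of the ratio degenerates as the policy approaches optimality, so the radius is controlled only inside an argument by contradiction. A characterization of optimal policies and a continuity argument along a subsequence then lead to the optimal value.

In this paper, we compare the model error with the \emph{actual} increase. Both are linear in the change of the value function, and this change is nonnegative at every state. The comparison takes a few lines and bounds the ratio in terms of the radius alone. The TRPO bound, the argument by contradiction, the optimality characterization and the continuity argument all become unnecessary. The conclusion is also stronger: the limit inferior becomes a limit, and the rate is linear. The complete proof consists of the identities in Section~\ref{sec:model}, Lemma~\ref{lem:ratio} and Theorem~\ref{thm:main}. For Gaussian policies, one induction replaces the two arguments by contradiction in \cite{ZLW}. No result of \cite{ZLW} or \cite{TRPO} is assumed.

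Section~\ref{sec:prelim} fixes the notation and reviews the related analyses. Section~\ref{sec:framework} recalls the method, and Section~\ref{sec:analysis} proves the two theorems.

\section{Preliminaries}\label{sec:prelim}
\subsection{Notations}
Let $(\mathcal S,\mathcal A,P,r,\rho_0,\gamma)$ be a Markov decision process with transition probabilities $P(s'|s,a)$, bounded reward $r(s,a)$, initial distribution $\rho_0$ and discount factor $\gamma\in(0,1)$. As in \cite{ZLW}, the state space $\mathcal S$ is finite and
\[
p_0:=\min_s\rho_0(s)>0.
\]
Functions on $\mathcal S$ are column vectors, measures on $\mathcal S$ are row vectors, and inequalities between vectors are entrywise. The set of all policies $\pi(\cdot|s)$ is $\Pi$. Averaging $P(s'|s,a)$ and $r(s,a)$ over $a\sim\pi(\cdot|s)$ gives a stochastic matrix $P_\pi$ and a vector $R_\pi$. The value function, the unnormalized visitation frequency and the total expected reward are
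\[
V_\pi=(I-\gamma P_\pi)^{-1}R_\pi,\qquad
\rho_\pi=\rho_0(I-\gamma P_\pi)^{-1},\qquad
\eta(\pi)=\rho_0V_\pi .
\]
The matrix $(I-\gamma P_\pi)^{-1}=\sum_{t\ge0}\gamma^tP_\pi^t$ has nonnegative entries. The series also shows that $V_\pi$ and $\eta(\pi)$ are bounded uniformly in $\pi$, and that
\begin{equation}\label{eq:rho}
\rho_\pi(s)\ge p_0,\qquad \sum_s\rho_\pi(s)=\frac1{1-\gamma}.
\end{equation}
The advantage function, and its average under a second policy $\pi'$, are
\[
A_\pi(s,a)=r(s,a)+\gamma\sum_{s'}P(s'|s,a)V_\pi(s')-V_\pi(s),\qquad
A_\pi^{\pi'}(s)=\mathbb E_{a\sim\pi'(\cdot|s)}[A_\pi(s,a)].
\]

\subsection{The optimization model}\label{sec:model}
The problem is to maximize $\eta$, and the surrogate function at $\pi$ is
\[
L_\pi(\pi')=\eta(\pi)+\rho_\pi A_\pi^{\pi'}.
\]
Since $R_{\pi'}=(I-\gamma P_{\pi'})V_{\pi'}$, we have
\begin{equation}\label{eq:bellman}
A_\pi^{\pi'}=R_{\pi'}+\gamma P_{\pi'}V_\pi-V_\pi=(I-\gamma P_{\pi'})(V_{\pi'}-V_\pi).
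\end{equation}
In particular $A_\pi^\pi=0$. Multiply \eqref{eq:bellman} on the left by $\rho_{\pi'}$ and by $\rho_\pi$, and use $\rho_{\pi'}(I-\gamma P_{\pi'})=\rho_\pi(I-\gamma P_\pi)=\rho_0$. This gives, respectively,
\begin{align}
\eta(\pi')-\eta(\pi)&=\rho_{\pi'}A_\pi^{\pi'},\label{eq:pd}\\
L_\pi(\pi')-\eta(\pi')&=\gamma\rho_\pi(P_\pi-P_{\pi'})(V_{\pi'}-V_\pi).\label{eq:error}
\end{align}

\subsection{Related analyses}
Identity \eqref{eq:pd} is the performance difference formula of Kakade and Langford \cite{KL}, and \eqref{eq:error} is a standard perturbation identity of the kind used in \cite{CPO}. Mixing the current policy with another one, and bounding the optimality gap by the policy advantage, also go back to \cite{KL}. The same mixture appears in \cite[Lemma 3.3]{ZLW}. Passing from a ratio bound to a radius bound, and counting successful iterations, are standard in trust region theory \cite{CGT,RB}.

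The statewise monotonicity that we use is Howard's policy improvement argument \cite{Howard}. Bhandari and Russo \cite{BR} and Liu, Li and Wei \cite{LLW} use it in place of smoothness to obtain linear rates for policy gradient methods. Terpin et al.\ \cite{Terpin} and Song et al.\ \cite{Song} prove monotonic improvement for optimal transport trust regions, of which the TV region is an instance. These works are the closest to ours in technique. To our knowledge they do not treat the ratio test, under which the main task is to keep the radius from collapsing. Our contribution is Lemma~\ref{lem:ratio}, which does this.

For Gaussian policies, smoothness of the total expected reward is known from work such as \cite{PPR}, and we prove the form that we need. The usual trust region analysis bounds the radius below by a multiple of the smallest gradient norm seen so far, and needs a second argument to pass from a limit inferior to a limit \cite{CGT,RB}. Curtis, Lubberts and Robinson \cite{CLR} obtain the limit directly by changing the update so that the radius is proportional to the current gradient norm. We conclude in the same way, after checking that the traditional update already gives the required inequality.

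\section{The Trust Region Method for Policy Optimization}
\subsection{Algorithmic Framework}\label{sec:framework}
Given a policy $\pi_k$ and a radius $\delta_k>0$, the method of \cite{ZLW} obtains a trial point $\tilde\pi_{k+1}$ from the subproblem
\begin{equation}\label{eq:sub}
\max_\pi\ L_{\pi_k}(\pi),\quad\text{s.t.}\quad
\sum_s\rho_{\pi_k}(s)\,D\big(\pi_k(\cdot|s)\,\|\,\pi(\cdot|s)\big)\le\delta_k,
\end{equation}
where $D$ is specified below. The actual increase, the predicted increase and their ratio are
\[
\act_k=\eta(\tilde\pi_{k+1})-\eta(\pi_k),\qquad
\pred_k=L_{\pi_k}(\tilde\pi_{k+1})-\eta(\pi_k),\qquad
r_k=\frac{\act_k}{\pred_k}.
\]
The updates are
\[
\pi_{k+1}=\begin{cases}\tilde\pi_{k+1},&r_k\ge\beta_0,\\ \pi_k,&r_k<\beta_0,\end{cases}
\qquad
\delta_{k+1}=\begin{cases}\gamma_1\delta_k,&r_k\ge\beta_1,\\ \gamma_2\delta_k,&\beta_0\le r_k<\beta_1,\\ \gamma_3\delta_k,&r_k<\beta_0,\end{cases}
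\]
with $0<\beta_0<\beta_1<1$ and $0<\gamma_3<\gamma_2\le1<\gamma_1$. The condition $\beta_1<1$ is used tacitly in \cite{ZLW} and cannot be omitted (Remark~\ref{rem:sharp}). Iteration $k$ is \emph{successful} if $r_k\ge\beta_0$.

Since $\pi_k$ is feasible, $\pred_k\ge0$. If $\pred_k=0$, we set $\tilde\pi_{k+1}=\pi_k$ and $r_k=1$. The estimates below show that this happens only at an optimal policy or, in the Gaussian case, at a stationary mean, so one could equally stop there. The sequence $\{\eta(\pi_k)\}$ is nondecreasing and bounded, and hence
\begin{equation}\label{eq:incr}
\eta(\pi_{k+1})-\eta(\pi_k)\to0.
\end{equation}

\subsection{Theoretical Analysis}\label{sec:analysis}
\subsubsection{Unparameterized Policy}
We work in the setting of \cite[Theorem 3.5]{ZLW}. The action space is finite, $D$ is the distance $D_{TV}(p\|q)=\frac12\sum_a|p(a)-q(a)|$, and $\tilde\pi_{k+1}$ is any maximizer of \eqref{eq:sub} over $\Pi$.

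\begin{definition}[Policy Advantage \cite{KL,ZLW}]
The policy advantage of $\pi'$ over $\pi$ is $\mathbb A_\pi(\pi')=\rho_\pi A_\pi^{\pi'}$. Its maximum over $\pi'$ is
\[
\mathbb A^*_\pi=\sum_s\rho_\pi(s)\max_aA_\pi(s,a).
\]
\end{definition}

Every term of this sum is nonnegative, because $A_\pi^\pi=0$. The key step is the following bound on the ratio.

\begin{lemma}\label{lem:ratio}
For every $k$,
\[
r_k\ge\frac{p_0}{p_0+\gamma\delta_k}.
\]
\end{lemma}

\begin{proof}
We may assume $\pred_k>0$. Write $\pi=\pi_k$, $\pi'=\tilde\pi_{k+1}$, $u=V_{\pi'}-V_\pi$ and $M=\max_su(s)$. If $A_\pi^{\pi'}(s)$ were negative at some state $s$, resetting $\pi'(\cdot|s)$ to $\pi(\cdot|s)$ would preserve feasibility and increase $L_\pi(\pi')$. Hence $A_\pi^{\pi'}\ge0$, and \eqref{eq:bellman} gives $u=(I-\gamma P_{\pi'})^{-1}A_\pi^{\pi'}\ge0$. Therefore
\[
\act_k=\rho_0u\ge p_0M.
\]
The function $a\mapsto\sum_{s'}P(s'|s,a)u(s')$ takes values in $[0,M]$. Its means under $\pi(\cdot|s)$ and $\pi'(\cdot|s)$, namely $(P_\pi u)(s)$ and $(P_{\pi'}u)(s)$, thus differ by at most $M\,D_{TV}(\pi(\cdot|s)\|\pi'(\cdot|s))$. By \eqref{eq:error} and the constraint in \eqref{eq:sub},
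\[
\pred_k-\act_k=\gamma\rho_\pi(P_\pi-P_{\pi'})u\le\gamma\delta_kM\le\frac{\gamma\delta_k}{p_0}\,\act_k .
\]
Rearranging proves the claim.
\end{proof}

The main theorem now follows, with a limit in place of the limit inferior in \cite{ZLW}.

\begin{theorem}[Convergence]\label{thm:main}
The policies $\pi_k$ generated by the method satisfy
\begin{enumerate}
\item $\lim_{k\to\infty}\mathbb A^*_{\pi_k}=0$;
\item $\lim_{k\to\infty}\eta(\pi_k)=\eta(\pi^*)$, where $\pi^*$ maximizes $\eta$ over $\Pi$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:ratio}, the radius grows whenever $\delta_k\le\bar\delta:=p_0(1-\beta_1)/(\gamma\beta_1)$. Hence $\delta_k\ge\underline\delta:=\min(\delta_0,\gamma_3\bar\delta)>0$ for all $k$. Each rejection multiplies the radius by $\gamma_3<1$, so infinitely many iterations are successful.

Let $\tau=\min(1,(1-\gamma)\underline\delta)$. For any $\pi\in\Pi$, the mixture $(1-\tau)\pi_k+\tau\pi$ is within TV distance $\tau$ of $\pi_k$ at each state, so it is feasible by \eqref{eq:rho}. Its policy advantage is $\tau\mathbb A_{\pi_k}(\pi)$. Thus $\pred_k\ge\tau\mathbb A^*_{\pi_k}$, and
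\begin{equation}\label{eq:gain}
\eta(\pi_{k+1})-\eta(\pi_k)\ge\beta_0\tau\,\mathbb A^*_{\pi_k}\qquad\text{for successful }k.
\end{equation}
By \eqref{eq:incr}, $\mathbb A^*_{\pi_k}\to0$ along the successful iterations. The other iterations leave the policy unchanged, so the first statement holds. The second follows from it, because \eqref{eq:pd} and \eqref{eq:rho} give
\begin{equation}\label{eq:gap}
0\le\eta(\pi^*)-\eta(\pi_k)\le\sum_s\rho_{\pi^*}(s)\max_aA_{\pi_k}(s,a)\le\frac{\mathbb A^*_{\pi_k}}{(1-\gamma)p_0}
\end{equation}
for every $k$.
\end{proof}

The same inequalities give a rate.

\begin{corollary}[Linear Rate]
Let $N_k$ be the number of successful iterations among the first $k$. Then
\[
\eta(\pi^*)-\eta(\pi_k)\le\big(1-\beta_0\tau(1-\gamma)p_0\big)^{N_k}\big(\eta(\pi^*)-\eta(\pi_0)\big),
\qquad
N_k\ge\frac{k\log(1/\gamma_3)-\log(\delta_0/\underline\delta)}{\log(\gamma_1/\gamma_3)}.
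\]
\end{corollary}

\begin{proof}
The first inequality combines \eqref{eq:gain} and \eqref{eq:gap}. For the second, take logarithms in $\underline\delta\le\delta_k\le\delta_0\gamma_1^{N_k}\gamma_3^{k-N_k}$.
\end{proof}

\begin{remark}\label{rem:sharp}
Lemma~\ref{lem:ratio} is sharp. Take two states with $\rho_0=(\frac12,\frac12)$, where state $2$ is absorbing and has reward $0$. In state $1$ the agent either stays, with reward $0$, or moves to state $2$, with reward $1$. If $q$ is the probability of moving, then $\rho_\pi(1)=p_0/(1-\gamma+\gamma q)$, and only $q=1$ is optimal. The trial point has $q'=q_k+\delta_k/\rho_{\pi_k}(1)$ as long as this number is at most $1$. In that case \eqref{eq:pd} gives
\[
r_k=\frac{\rho_{\tilde\pi_{k+1}}(1)}{\rho_{\pi_k}(1)}=\frac{p_0}{p_0+\gamma\delta_k}<1.
\]
The example also shows why $\beta_1<1$ is needed. Take $\beta_1\ge1$, $\gamma_2<1$, $q_0=0$ and $\delta_0<p_0(1-\gamma_2)$. By induction $\delta_k\le\gamma_2^k\delta_0$ and $q_k\le\sum_{j<k}\delta_j/p_0$, so $q_k$ stays bounded away from $1$.
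\end{remark}

\subsubsection{Parameterized Policy}
We turn to \cite[Theorem 3.8]{ZLW}. Now $\mathcal A=\mathbb R^n$, the functions $r$ and $P$ are measurable in the action, and $D$ is the KL divergence.

\begin{assumption}\label{as:gauss}
The policies are $\pi_\theta(\cdot|s)=\mathcal N(\mu(s),\mathrm{diag}(\sigma^2))$. The parameter $\theta=(\mu,\sigma)$ ranges over the set $\Theta$ on which $\sigma^{(i)}\ge\underline\sigma>0$ for $i=1,\dots,n$.
\end{assumption}

We write $\theta$ for $\pi_\theta$. The trial point is computed by solving \eqref{eq:sub} first in $\mu$, with $\sigma=\sigma_k$, and then in $\sigma$, with the new mean fixed. It is therefore feasible, and its model value is at least that of every feasible point $(\mu,\sigma_k)$. Because $\sigma$ is shared by all states, the resetting argument is not available, and we use smoothness instead. If the coordinate $\theta^{(j)}$ is $\mu^{(i)}(s)$ or $\sigma^{(i)}$, we call $w_j(\theta)=\sigma^{(i)}$ its scale.

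\begin{lemma}\label{lem:smooth}
Under Assumption~\ref{as:gauss}, there is a constant $C_0$ such that each of the functions $F=\eta$ and $F=L_{\bar\theta}$, $\bar\theta\in\Theta$, is smooth and satisfies
\[
|F|\le C_0,\qquad|\partial_jF|\le\frac{C_0}{w_j},\qquad|\partial_j\partial_lF|\le\frac{C_0}{w_jw_l}\qquad\text{on }\Theta.
\]
\end{lemma}

\begin{proof}
Every entry of $P_\theta$ and $R_\theta$ is the integral of a fixed bounded function against a density $\pi_\theta(a|s)$. Applying $\partial_j$ or $\partial_j\partial_l$ to this density multiplies it by $1/w_j$ or $1/(w_jw_l)$, respectively, and by a fixed polynomial in the variables $(a^{(i)}-\mu^{(i)}(s))/\sigma^{(i)}$. These variables are standard normal, so differentiation under the integral gives bounds of the stated form for the entries.

The pair $(P_\theta,R_\theta)$ lies in the compact set of pairs $(B,v)$ with $B$ stochastic and $\|v\|_\infty\le\sup|r|$. The map $(B,v)\mapsto\rho_0(I-\gamma B)^{-1}v$ is smooth near this set, so the chain rule transfers the bounds to $\eta$. By \eqref{eq:bellman}, $L_{\bar\theta}(\theta)$ is affine in $(P_\theta,R_\theta)$ with coefficients bounded uniformly in $\bar\theta$, so they transfer to $L_{\bar\theta}$ as well.
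\end{proof}

Since $w_j\ge\underline\sigma$, all these Hessians are bounded in norm by one constant $h>0$ on the convex set $\Theta$. The Hessian bound and the Lipschitz condition assumed in \cite[Theorem 3.8]{ZLW} are thus automatic. Moreover, $L_{\theta_k}$ and $\eta$ have the same value and gradient at $\theta_k$, because two factors in \eqref{eq:error} vanish there. Put
\[
g_k=\nabla_\mu\eta(\mu_k,\sigma_k),\qquad\Delta_k=\sqrt{\delta_k}.
\]

\begin{lemma}\label{lem:three}
Under Assumption~\ref{as:gauss}, there is a constant $C\ge1$ such that, for all $k$,
\begin{align}
\pred_k&\ge C^{-1}\|g_k\|\min(\|g_k\|,\Delta_k),\label{eq:a}\\
|\pred_k-\act_k|&\le C\Delta_k^2,\label{eq:b}\\
\|g_{k+1}\|-\|g_k\|&\le C\Delta_k.\label{eq:c}
\end{align}
\end{lemma}

\begin{proof}
For one-dimensional Gaussians with standard deviations $v$ and $v'$, the inequality $\log x\le x-1$ gives
\begin{equation}\label{eq:kl}
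D_{KL}\big(\mathcal N(m,v^2)\,\|\,\mathcal N(m',v'^2)\big)
=\frac{(m-m')^2+v^2-v'^2}{2v'^2}-\log\frac v{v'}
\ge\frac{(m-m')^2+(v-v')^2}{2v'^2}.
\end{equation}
The KL divergence is additive over the $n$ coordinates. By the equality in \eqref{eq:kl} and by \eqref{eq:rho}, a step of length $t\le\underline\sigma\sqrt{2(1-\gamma)}\,\Delta_k$ in $\mu$ alone is feasible. Take it along $g_k$, with $t=\min(\|g_k\|/h,\ \underline\sigma\sqrt{2(1-\gamma)}\,\Delta_k)$. Then $\pred_k\ge t\|g_k\|-ht^2/2\ge t\|g_k\|/2$, which proves \eqref{eq:a}.

The left-hand sides of \eqref{eq:b} and \eqref{eq:c} are uniformly bounded by Lemma~\ref{lem:smooth}. After enlarging $C$, we may therefore assume $\Delta_k^2\le p_0/8$. Let $\theta'$ be the trial point and $d=\theta'-\theta_k$. Feasibility, \eqref{eq:rho} and \eqref{eq:kl} give
\[
|d^{(j)}|\le\sqrt{2/p_0}\,\Delta_k\,w_j(\theta')\le\tfrac12w_j(\theta')\qquad\text{for every }j.
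\]
At every point $\theta$ of the segment from $\theta_k$ to $\theta'$ we thus have $w_j(\theta)\ge w_j(\theta')/2$, and so $|d^{(j)}|/w_j(\theta)\le\sqrt{8/p_0}\,\Delta_k$. By Lemma~\ref{lem:smooth}, uniformly in $k$ and along the segment,
\[
d^T\nabla^2(L_{\theta_k}-\eta)(\theta)\,d=O(\Delta_k^2),\qquad\nabla^2\eta(\theta)\,d=O(\Delta_k).
\]
Taylor's formula for $L_{\theta_k}-\eta$ gives \eqref{eq:b}. Integrating the second estimate gives \eqref{eq:c} when the step is accepted, and otherwise $g_{k+1}=g_k$.
\end{proof}

The error in \eqref{eq:b} has order $\delta_k$. The proof of \cite[Lemma 3.7]{ZLW} uses the order $\delta_k^2$, although under a KL constraint the TRPO bound and Pinsker's inequality give only $\delta_k$. The weaker estimate is enough.

\begin{theorem}\label{thm:gauss}
Under Assumption~\ref{as:gauss}, the iterates $(\mu_k,\sigma_k)$ satisfy
\begin{enumerate}
\item $\lim_{k\to\infty}\|\nabla_\mu\eta(\mu_k,\sigma_k)\|=0$;
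\item if $\sigma_k\to\sigma^*$, then $\lim_{k\to\infty}\|\nabla_\mu\eta(\mu_k,\sigma^*)\|=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
We show that $\omega_k=\|g_k\|/\Delta_k$ is bounded. Let
\[
K=\max\left(\frac{C^2}{1-\beta_1},\ \frac{C}{\sqrt{\gamma_1}-1}\right)\ge1.
\]
If $\omega_k\ge K$, then \eqref{eq:a} and \eqref{eq:b} give $1-r_k\le C^2/\omega_k\le1-\beta_1$. The radius grows, and \eqref{eq:c} yields $\omega_{k+1}\le(\omega_k+C)/\sqrt{\gamma_1}\le\omega_k$. If $\omega_k<K$, then \eqref{eq:c} yields $\omega_{k+1}\le(K+C)/\sqrt{\gamma_3}$. By induction,
\[
\|g_k\|\le\Omega\Delta_k\quad\text{for all }k,\qquad\Omega=\max\big(\omega_0,(K+C)/\sqrt{\gamma_3}\big)\ge1.
\]

If only finitely many iterations are successful, then $\Delta_k\to0$ and hence $g_k\to0$. Otherwise, by \eqref{eq:a}, each successful iteration increases $\eta$ by at least $\beta_0\|g_k\|^2/(C\Omega)$. So $g_k\to0$ along these iterations by \eqref{eq:incr}, and the other iterations leave $g_k$ unchanged. This proves the first statement. The second follows from $\|\nabla_\mu\eta(\mu_k,\sigma^*)\|\le\|g_k\|+h\|\sigma_k-\sigma^*\|$.
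\end{proof}

\begin{remark}[Inexact steps]
This induction also extends Theorem~\ref{thm:main} to feasible trial points that only satisfy $\pred_k\ge\kappa\min(1,(1-\gamma)\delta_k)\mathbb A^*_{\pi_k}$ for a fixed $\kappa>0$. Replace $\|g_k\|$, $\Delta_k$ and $\sqrt{\gamma_i}$ by $\mathbb A^*_{\pi_k}$, $\delta_k$ and $\gamma_i$. Then \eqref{eq:a} holds because $\mathbb A^*_\pi$ is bounded. The maps $P_\pi$, $V_\pi$ and $\rho_\pi$ are smooth near the compact convex set $\Pi$, so they and $\mathbb A^*_\pi$ are Lipschitz on $\Pi$. A feasible step moves each $\pi_k(\cdot|s)$ by at most $\delta_k/p_0$ in TV distance. This gives \eqref{eq:c} and, through \eqref{eq:error}, also \eqref{eq:b}. Hence $\mathbb A^*_{\pi_k}\to0$, and \eqref{eq:gap} gives $\eta(\pi_k)\to\eta(\pi^*)$.
\end{remark}

\section{Conclusion}
For unparameterized policies, the convergence of the method of Zhao, Li and Wen rests on one inequality: the model error is at most $\gamma\delta_k/p_0$ times the actual increase. It keeps the radius away from zero and yields global convergence at a linear rate. For Gaussian policies, the radius stays above a multiple of the squared norm of the gradient in the mean, which gives stationarity along the whole sequence. Like the theorems of \cite{ZLW}, these results concern exact function values and make no claim about the sampled version of the algorithm.

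\end{document}
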